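\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\CJ}{\mathcal J}
\newcommand{\CT}{\mathcal T}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CU}{\mathcal U}
\newcommand{\CE}{\mathcal E}
\newcommand{\uh}{\widehat u}

\title{Global Convergence of Neural Policy Gradient\\ for Nonlinear Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Stochastic control problems are routinely solved by representing the feedback control with a neural network and running stochastic gradient descent (SGD) on the simulated cost. For nonlinear dynamics, it has been an open problem whether this procedure finds an optimal control. The cost is non-convex in the network function, the tangent kernel has no spectral gap, and the network determines the distribution of its own inputs. We settle the problem for control-affine diffusions on $\R^d$ with additive noise and saturating actuators. If the network output carries a quadratic cost, however small, then the last SGD iterate of a polynomially wide network is $O(\CT^{-c/d})$-optimal among all adapted controls after training time $\CT$. The horizon is arbitrary, the state costs may be non-convex, and the initial state may be deterministic. We use no realizability assumption, projection, preconditioning or entropy regularization. We also show that the order $1/d$ of the exponent cannot be improved, and that convergence can fail without the quadratic cost.
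\end{abstract}

\section{Introduction}

Neural networks (NNs) have made it possible to compute feedback controls in high dimension. The most direct method, popularized by Han and E~\cite{HE}, inserts an NN into the drift of the state equation, simulates trajectories, and descends the gradient of the expected cost. The same control formulation underlies diffusion samplers~\cite{ZC} and reward fine-tuning of generative models~\cite{DDKC}.

The theory of this method has largely concerned approximation and estimation. The error bounds in~\cite{HPBL,CL,BCSW} either assume that training reaches a global minimizer or contain the optimization error as an unknown term. The review~\cite{HJE} identifies the optimization error as a central difficulty for deep learning methods of this kind.

Global convergence of policy gradient is known for linear-quadratic problems~\cite{FGKM}. For nonlinear diffusions, Reisinger, Stockinger and Zhang~\cite{RSZ} analyze an iteration in function space under conditions such as a short horizon or sufficiently convex costs. Zhou and Lu~\cite{ZL} allow any horizon and controlled diffusion coefficients. They treat the unparametrized $L^2$ gradient flow on a torus, assume that its iterates remain bounded in $C^{2,4}$, and leave NN parametrizations to future work. For parametrized policies, the available guarantees require the policy class to be (approximately) closed under policy improvement~\cite{BR}, retain an approximation error~\cite{WCYW}, or stop at stationarity~\cite{GVYOW}. Cohen, Hebner, Jiang and Sirignano~\cite{CHJS} prove that fixed points of an infinite-width actor-critic flow are optimal, but not that the flow converges.

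Our starting point is the work of Riedl, Sirignano and Spiliopoulos~\cite{RSS} on NNs in the source term of a partial differential equation (PDE); see also the subsequent work~\cite{SSC} on physics-informed NNs. They observe that the loss dissipates a quadratic kernel functional of the adjoint. Even without a spectral gap, this forces the adjoint to vanish weakly, and the adjoint equation then yields optimality. We adapt this mechanism to feedback control.

We consider the controlled diffusion
\begin{equation}\label{eq:sde}
dX_t=\big(b(t,X_t)+B(t,X_t)\psi(a_t)\big)\,dt+dW_t,\qquad t\in[0,T],
\end{equation}
in $\R^d$. The control $a_t\in\R^m$ passes componentwise through a saturation $\psi$, such as $\tanh$ or a smooth clip. Its cost is
\begin{equation}\label{eq:cost}
\CJ(a)=\E\Big[\int_0^T\big(f(t,X_t)+\ell(a_t)\big)dt+g(X_T)\Big],
\qquad \ell(a)=\frac\lambda2|a|^2+\frac\kappa2|\psi(a)|^2 .
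\end{equation}
We write $\CJ^*$ for the infimum over all progressively measurable controls. The feedback $a_t=u_\theta(t,X_t)$ is a single NN, shared across time,
\begin{equation}\label{eq:nn}
u_\theta(z)=\frac1{\sqrt N}\sum_{i=1}^N c^i\sigma(w^i\cdot z+\eta^i),\qquad z=(t,x),
\end{equation}
with $c^i\in\R^m$, $w^i\in\R^{d+1}$ and $\eta^i\in\R$. All parameters are trained by
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\alpha G_k,\qquad k=0,\dots,n-1,
\end{equation}
where $G_k$ estimates the gradient of $L(\theta)=\CJ(u_\theta)$ and has second moment at most $\Sigma^2$. The training time is $\CT=n\alpha$. Throughout, the width and the step size satisfy
\begin{equation}\label{eq:regime}
N\ge\CT^{24},\qquad \alpha\le\Sigma^{-2}\CT^{-8}.
\end{equation}
The precise assumptions are listed in Section~\ref{sec:asm}.

\begin{theorem}[Global convergence]\label{thm:main}
Let $\lambda>0$ and $\gamma=1/(1600(3d+10))$. There is a constant $C$, depending only on the control problem, such that for $\CT\ge C$
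\[
\CJ(u_{\theta_n})-\CJ^*\le C\,\CT^{-\gamma}
\]
with probability at least $1-C/\CT$.
\end{theorem}

One trajectory per step gives $\Sigma=C\CT^2$ (Lemma~\ref{lem:lr}). Hence $\varepsilon^{-O(d)}$ neurons and trajectories suffice for accuracy $\varepsilon$. Two further results show in which sense Theorem~\ref{thm:main} is sharp.

\begin{theorem}[The exponent is of order $1/d$]\label{thm:lower}
Let $m=d\ge5$, $T=\lambda=1$, $\kappa=0$, $b=0$, $B=I$, $X_0\sim\mathcal N(0,I)$, and $\psi(a)=a$ on $[-1,1]$. There is $c>0$ such that, for every large $\CT$ and every $N$ as in~\eqref{eq:regime}, some $2$-Lipschitz costs $f,g$ with values in $[0,2]$ give
\[
\CJ(u_{\theta_n})-\CJ^*\ge c\,\CT^{-4/(d-4)}
\]
with probability at least $1/2$.
\end{theorem}

\begin{theorem}[The condition $\lambda>0$ is needed]\label{thm:fail}
Let $d=m=1$ and $\lambda=\kappa=0$. For every admissible $\psi$ there are a control problem and $c,C>0$ such that, for every $\CT\ge C$,
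\[
\min_{k\le n}\CJ(u_{\theta_k})-\CJ^*\ge c
\]
with probability at least $1-C/\CT$.
\end{theorem}

\subsection{Contributions}

To our knowledge, Theorem~\ref{thm:main} is the first global convergence result for unmodified SGD on an NN feedback control of a nonlinear diffusion. It assumes nothing about the iterates or about the representability of the optimal control. Neither the cost functional nor the Hamiltonian is assumed to be convex.

The argument of~\cite{RSS} meets two obstacles here. First, our adjoint depends nonlinearly on the pointwise NN output, so its weak convergence does not exclude oscillating policies. We therefore also test the adjoint against the policy itself. This pairing is controlled by the evolution of $|\theta_k-\theta_0|^2$. Second, decay of the cost bounds the running cost only in $L^1$ of a measure that moves during training. We show that this still makes the greedy policy regular enough to serve as a test function, at the price of an arbitrarily small power of $\CT$.

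Several ingredients have precedents. Pairing a gradient with the iterate is the idea behind Cerami's compactness condition~\cite{Ce} and quasar-convex optimization~\cite{HMR}. The greedy policy of policy iteration is used in the policy gradient analyses~\cite{BR,ZL}. Our finite-width estimates are of the usual tangent kernel type~\cite{JGH,COB}. The Fourier arguments in Lemma~\ref{lem:Q} and Theorem~\ref{thm:lower} are in the spirit of~\cite{Ba}, and the use of slow parameter growth for lower bounds follows~\cite{WE}.

We do not treat degenerate or controlled noise, or training without saturation. The numerical exponents have not been optimized.

\subsection{Organization}

Section~\ref{sec:disc} states the assumptions and outlines the proof. Sections~\ref{sec:pde}--\ref{sec:decay} concern the value function, the NN and the SGD iterates. They hold for all $\lambda\ge0$. Sections~\ref{sec:greedy} and~\ref{sec:conv} prove Theorem~\ref{thm:main}, and Section~\ref{sec:sharp} proves Theorems~\ref{thm:lower} and~\ref{thm:fail}.

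\subsection{Notation}

Euclidean and Frobenius norms are written $|\cdot|$. A \emph{policy} is a globally Lipschitz map $u:[0,T]\times\R^d\to\R^m$. For $S\ge1$, the set $\CU_S$ consists of the policies with $|u(t,x)|\le S(1+|x|)$. We put
\[
\|v\|_*=\sup_{t,x}\frac{|v(t,x)|}{(1+|x|)^2},\qquad \CJ_1=\CJ(0)+1 .
\]
When a policy $u$ is fixed, $X$ is its state process, $\beta=b+B\psi(u)$ its drift, and $\rho^u(dt,dx)=dt\,\bP(X_t\in dx)$ its occupation measure. The measure $\rho^0$ belongs to $u=0$. Inside expectations, functions are evaluated at $(t,X_t)$ unless stated otherwise. We write $\|\cdot\|_q$ for the norm of $L^q([0,T]\times\Omega)$, which for functions is that of $L^q(\rho^u)$. The inner product of $L^2(\rho^u)$ is $\langle\cdot,\cdot\rangle_u$. The heat semigroup is $P_s\phi(x)=\E\phi(x+W_s)$.

Constants $c,C>0$ may change from line to line. They depend on $d,m,T,\lambda,\kappa,\psi$ and the bounds in Assumption~\ref{asm:ctrl}, but never on $u,S,N,\alpha,\Sigma$ or $\CT$. We always take $\CT$ larger than a suitable constant. For Girsanov's theorem, martingale representation, and the Doob and Burkholder--Davis--Gundy (BDG) inequalities, see~\cite{RY}.

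\section{Discussion of the Main Results}\label{sec:disc}

\subsection{Assumptions}\label{sec:asm}

The following assumptions hold throughout.

\begin{assumption}[Control problem]\label{asm:ctrl}
We have $\lambda,\kappa\ge0$, and:
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item $b$ and $B$ are Lipschitz on $[0,T]\times\R^d$, and $B$ is bounded.
\item $f$ and $g$ are non-negative and locally Lipschitz, with gradients of at most polynomial growth.
\item $\E e^{c_0|X_0|^2}<\infty$ for some $c_0>0$.
\item $\psi\in C^2(\R)$ is odd and is concave on $[0,\infty)$. Moreover $\psi$ and $\psi''$ are bounded, $\psi'(0)=1$, and $0\le\psi'(a)\le Ce^{-c|a|}$.
\end{enumerate}
\end{assumption}

By concavity, $\psi'\le1$ and $|a|\psi'(a)\le\|\psi\|_\infty$. We fix $a_0\in(0,1]$ with $\psi'\ge1/2$ on $[-a_0,a_0]$.

\begin{assumption}[Neural network]
The activation is the ELU: $\sigma(y)=y$ for $y\ge0$ and $\sigma(y)=e^y-1$ for $y<0$. The width $N$ is even. For $i\le N/2$, the vectors $c_0^i\sim\mathrm{Unif}\{\pm1\}^m$ and $(w_0^i,\eta_0^i)\sim\mu_0=\mathcal N(0,I_{d+2})$ are all independent. Neuron $i+N/2$ starts at $(-c_0^i,w_0^i,\eta_0^i)$, so that $u_{\theta_0}=0$.
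\end{assumption}

\begin{assumption}[Stochastic gradients]\label{asm:grad}
Let $\E_k$ denote conditional expectation given $\theta_0,\dots,\theta_k$. Whenever $|\theta_0|^2\le2(m+d+2)N$ and $|\theta_k-\theta_0|\le\CT$, we have
\[
|\E_kG_k-\nabla L(\theta_k)|\le\CT^{-4},\qquad \E_k|G_k|^2\le\Sigma^2 .
\]
The number $\Sigma\ge1$ may depend on $\CT$.
\end{assumption}

The bias term leaves room for a time discretization of~\eqref{eq:sde}. We count trajectories and do not quantify the mesh size.

\begin{remark}[Unconstrained and box-constrained problems]
Suppose that the problem with $\psi(a)=a$ and $\kappa=0$ has an optimal control with entries in $[-R,R]$. Train with a clip $\psi$ that is the identity on $[-R,R]$. Then $\CJ^*$ is at most the unconstrained optimal cost. Since $|\psi(a)|\le|a|$, the feedback $\psi(u_{\theta_n})$ is $C\CT^{-\gamma}$-optimal for the unconstrained problem.

If the problem of interest instead has bounded actions and $\lambda=0$, then $\lambda>0$ is a penalty on the pre-activations. Truncating a nearly optimal control shows that its effect on $\CJ^*$ vanishes as $\lambda\to0$.
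\end{remark}

\subsection{The Adjoint and the Gradient of the Cost}

The value function of a policy $u$ is
\[
V(t,x)=\E\Big[\int_t^T\big(f+\ell(u)\big)(s,X_s)\,ds+g(X_T)\,\Big|\,X_t=x\Big].
\]
It is continuous, is $C^{1,2}$ for $t<T$, and solves
\begin{equation}\label{eq:V}
\partial_tV+\tfrac12\Delta V+\beta\cdot\nabla V+f+\ell(u)=0,\qquad V(T,\cdot)=g .
\end{equation}
This is the Feynman--Kac theorem for locally Lipschitz data; see~\cite{HS}. Synchronous coupling shows that $V$ and $\nabla V$ have polynomial growth, with bounds that depend on $u$ and are only used qualitatively. Equation~\eqref{eq:V} is adjoint to the Fokker--Planck equation for $\rho^u$. We define the Hamiltonian, the costate and the \emph{adjoint} of $u$ by
\[
H(a,p)=\ell(a)+p\cdot\psi(a),\qquad p=B^\top\nabla V,\qquad \uh=\nabla_aH(u,p).
\]
By It\^o's formula, the cost of a trajectory satisfies
\begin{equation}\label{eq:Y}
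Y:=\int_0^T\big(f+\ell(u)\big)dt+g(X_T)=V(0,X_0)+\int_0^TZ_t\cdot dW_t,\qquad Z_t=\nabla V(t,X_t).
\end{equation}
Section~\ref{sec:decay} shows that $\nabla L(\theta)=\int(\nabla_\theta u_\theta)^\top\uh\,d\rho^u$ with $u=u_\theta$. It also proves the following bound for the classical likelihood ratio estimator (see, e.g.,~\cite{GM}).

\begin{lemma}\label{lem:lr}
Evaluated at $\theta=\theta_k$ on one fresh trajectory, the estimator
\[
G=\int_0^T(\nabla_\theta u_\theta)^\top\nabla\ell(u_\theta)\,dt
+Y\int_0^T(\nabla_\theta u_\theta)^\top\operatorname{diag}(\psi'(u_\theta))B^\top dW_t
\]
is unbiased and satisfies Assumption~\ref{asm:grad} with $\Sigma=C\CT^2$.
\end{lemma}

\subsection{Outline of the Convergence Proof}

As in~\cite{RSS}, the central object is a quadratic functional of the adjoint. We only need the part of the tangent kernel that comes from the biases:
\begin{equation}\label{eq:Q}
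\CQ(u)=\int\Big|\int\sigma'(w\cdot z+\eta)\,\uh(z)\,\rho^u(dz)\Big|^2\mu_0(dw,d\eta).
\end{equation}

\textbf{Step 1: Two consequences of descent (Sections~\ref{sec:nn} and~\ref{sec:decay}).} The cost is non-negative, so $\CQ$ is $O(1/\CT)$ on average over training. The squared distance from the initialization is also non-negative, so the average of $\langle\uh,u\rangle_u$ is at most $C\CT^{-2}$.

\textbf{Step 2: The greedy policy (Section~\ref{sec:greedy}).} Let $\Gamma(p)$ minimize $H(\cdot,p)$. The pairing $\langle\uh,u-\Gamma(p)\rangle_u$ controls the distance from $u$ to $\Gamma(p)$, and that distance controls $\CJ(u)-\CJ^*$.

\textbf{Step 3: Testing the adjoint (Section~\ref{sec:conv}).} The term $\langle\uh,u\rangle_u$ is covered by Step~1. Parabolic smoothing (Section~\ref{sec:pde}) lets us replace $\Gamma(p)$ by a smooth function, whose pairing with $\uh$ is controlled by $\CQ$.

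\section{PDE Considerations}\label{sec:pde}

\subsection{Changes of Measure}

\begin{lemma}\label{lem:gir}
Let $a$ be a control with state $X$, and let $u$ be a policy.
\begin{enumerate}[label=(\roman*)]
\item The supremum $X^*=\sup_{t\le T}|X_t|$ satisfies $\E e^{c(X^*)^2}\le C$.
\item There is a measure $\bQ\sim\bP$, with the same law of $X_0$, under which $X$ is the state process of $u$ driven by the Brownian motion $W^\bQ=W+\int_0^\cdot B(\psi(a)-\psi(u))\,dt$. The density $\CE=d\bP/d\bQ$ is the stochastic exponential of $\int B(\psi(a)-\psi(u))\cdot dW^\bQ$, and $\E_\bQ\CE^k\le C_k$ for all $k\ge1$.
\item For any policy $u'$, we have $\|d\rho^{u'}/d\rho^u\|_{L^2(\rho^u)}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives $X^*\le C(1+|X_0|+\sup_{t\le T}|W_t|)$, hence (i). Part (ii) is Girsanov's theorem with a bounded integrand. The density in (iii) is a conditional expectation of $\CE$.
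\end{proof}

We also compare the state with its drift-free continuation
\[
X_t^s=X_t+W_{t+s}-W_t,\qquad s\ge0 .
\]
Here $W$ is defined on $[0,\infty)$. Functions on $[0,T)\times\R^d$ are extended by zero to all other times.

\begin{lemma}\label{lem:free}
Let $1\le q_0<q$. There are $s_0,C>0$, depending also on $q_0$ and $q$, such that for all policies, all measurable $\phi$ and all $s\le s_0$,
\[
\|\phi(t+s,X_t^s)\|_{q_0}\le C\|\phi\|_q .
\]
\end{lemma}

\begin{proof}
Fix $t<T-s$, let $M=\int_0^s\beta(t+\tau,X_t^\tau)\cdot dW_{t+\tau}$, and put $\CE=e^{M-\langle M\rangle/2}$. We have $|\beta|\le C(1+|x|)$. By Lemma~\ref{lem:gir}(i), any prescribed exponential moment of $\langle M\rangle$ is therefore bounded for small $s$. Novikov's criterion shows that under $\CE\,d\bP$ the variable $X_t^s$ has the law of $X_{t+s}$. With $k=q_0/(q-q_0)$, H\"older's inequality gives
\[
\E|\phi(t+s,X_t^s)|^{q_0}\le\big(\E|\phi(t+s,X_{t+s})|^q\big)^{q_0/q}\big(\E\CE^{-k}\big)^{1-q_0/q}.
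\]
By Cauchy--Schwarz, $\E\CE^{-k}\le(\E e^{(2k^2+k)\langle M\rangle})^{1/2}\le C$. It remains to integrate in $t$.
\end{proof}

\subsection{Bounds on the Value Function}

For $q>1$, let
\[
\Lambda_q=\Big\|\Big(\int_0^T|Z_t|^2dt\Big)^{1/2}\Big\|_{L^q(\Omega)}+\|V\|_q+\|f+\ell(u)\|_q .
\]
Every square-integrable martingale $M=\int\zeta\cdot dW$ satisfies
\begin{equation}\label{eq:weak}
\E\int_0^T|\zeta_t|^{1/2}dt\le C\,\E\langle M\rangle_T^{1/4}\le C\,\E\sup_{t\le T}|M_t|^{1/2}\le C(\E|M_T|)^{1/2}.
\end{equation}
The three steps use H\"older's inequality, BDG, and Doob's weak $L^1$ inequality.

\begin{lemma}\label{lem:bounds}
Let $u\in\CU_S$. Then $\Lambda_q\le C_qS^2$ for all $q>1$. If also $\CJ(u)\le\CJ_1$, then
\[
\Lambda_q\le C_qS^{4(q-1)}\quad(1<q\le2),\qquad \E\int_0^T|Z_t|^{1/2}dt\le C .
\]
\end{lemma}

\begin{proof}
We have $0\le V(t,X_t)\le\E[Y|\mathcal F_t]$. Together with~\eqref{eq:Y} and the BDG and Doob inequalities, this gives
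\[
\Lambda_q\le C_q\|Y\|_{L^q(\Omega)}+\|f+\ell(u)\|_q .
\]
By Lemma~\ref{lem:gir}(i), both norms on the right are at most $C_qS^2$. If $\CJ(u)\le\CJ_1$, the corresponding $L^1$ norms are at most $\CJ_1$. Interpolation between $L^1$ and $L^2$ then gives the bound $CS^{4(q-1)/q}$. The last claim follows from~\eqref{eq:Y} and~\eqref{eq:weak}.
\end{proof}

\subsection{Expansion of the Cost}

Identity~\eqref{eq:pdl} below is the continuous-time performance difference lemma~\cite{KL}.

\begin{lemma}\label{lem:exp}
Let $u,u'\in\CU_S$, and let $p$ and $\uh$ belong to $u$. Then $\|\uh\|_2\le CS^2$, and
\begin{gather}
\CJ(u')-\CJ(u)=\int\big(H(u',p)-H(u,p)\big)\,d\rho^{u'},\label{eq:pdl}\\
\big|\CJ(u')-\CJ(u)-\langle\uh,u'-u\rangle_u\big|\le CS^2\|u'-u\|_*^2 .\label{eq:taylor}
\end{gather}
In particular, $|\langle\uh,v\rangle_u|\le CS^2\|v\|_*$ for every $v$.
\end{lemma}

\begin{proof}
We have $|\nabla_aH|\le C(1+|a|+|p|)$ and $|\nabla_a^2H|\le C(1+|p|)$. Lemma~\ref{lem:bounds} thus bounds $\uh$. It\^o's formula for $V$ along the state process of $u'$ gives~\eqref{eq:pdl}.

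By Lemma~\ref{lem:gir}(ii), the right-hand side of~\eqref{eq:pdl} equals $\E_\bQ[\CE\Phi]$, where $\Phi=\int_0^T(H(u',p)-H(u,p))\,dt$. Put $\epsilon=\|u'-u\|_*$. Taylor's formula, Lemma~\ref{lem:gir}(i) and $\Lambda_4\le CS^2$ yield
\[
|\E_\bQ\Phi-\langle\uh,u'-u\rangle_u|\le CS^2\epsilon^2,\qquad \|\Phi\|_{L^2(\bQ)}\le CS^2\epsilon .
\]
The It\^o isometry gives $\E_\bQ(\CE-1)^2\le C\,\E_\bQ\int_0^T\CE_t^2|u'-u|^2dt\le C\epsilon^2$. Hence $|\E_\bQ[(\CE-1)\Phi]|\le CS^2\epsilon^2$, which proves~\eqref{eq:taylor}.
\end{proof}

\subsection{Regularity of the Costate}

The next estimate uses no bound on the derivatives of $u$.

\begin{lemma}\label{lem:reg}
Let $1<q\le4/3$. There is $r_0>0$ such that, for all policies, all $r\le r_0$ and all $0\le s\le2r$,
\[
\|p(t,X_t)-p(t+s,X_t^s)\|_1\le C_q\,r^{1/12}\Lambda_q .
\]
\end{lemma}

\begin{proof}
Put $\delta=r^{1/3}$, so that $s\le\delta/2$ for small $r$. Fix $1<q_0<q_1<q$ and let $F=f+\ell(u)+\beta\cdot\nabla V$. H\"older's inequality and Lemma~\ref{lem:gir}(i) give $\|F\|_{q_1}\le C\Lambda_q$. By Lemma~\ref{lem:free},
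\begin{equation}\label{eq:FV}
\|F(t+\tau,X_t^\tau)\|_{q_0}+\|V(t+\tau,X_t^\tau)\|_{q_0}\le C\Lambda_q,\qquad 0\le\tau\le\delta .
\end{equation}
Differentiating the Gaussian kernel and applying H\"older's inequality gives
\begin{equation}\label{eq:heat}
|\nabla^jP_\tau\phi|\le C\tau^{-j/2}\big(P_\tau|\phi|^{q_0}\big)^{1/q_0},\qquad j=1,2 .
\end{equation}

\emph{Step 1: Times $t<T-\delta$.} In this step, norms are restricted to these times. Duhamel's formula for~\eqref{eq:V} gives $\nabla V(t+s,X_t^s)=M_t^s+R_t^s$, where
\[
M_t^s=\nabla P_{\delta-s}V(t+\delta,\cdot)(X_t^s),\qquad
R_t^s=\int_s^\delta\nabla P_{\tau-s}F(t+\tau,\cdot)(X_t^s)\,d\tau .
\]
By~\eqref{eq:FV}, \eqref{eq:heat} and Minkowski's inequality, $\|R^s\|_{q_0}+\|R^0\|_{q_0}\le C\delta^{1/2}\Lambda_q$.

It\^o's formula gives $M_t^s-M_t^0=\int_0^sA_t^\tau\,dW_{t+\tau}$ with $A_t^\tau=\nabla^2P_{\delta-\tau}V(t+\delta,\cdot)(X_t^\tau)$. The process $A_t^\tau$ is itself a martingale in $\tau\in[0,s]$. The BDG and Doob inequalities, followed by~\eqref{eq:heat} and~\eqref{eq:FV}, give
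\[
\|M^s-M^0\|_{q_0}\le Cs^{1/2}\|A^s\|_{q_0}\le Cs^{1/2}\delta^{-1}\Lambda_q\le C\delta^{1/2}\Lambda_q .
\]

\emph{Step 2: Times $t\ge T-\delta$.} By Lemma~\ref{lem:free} and H\"older's inequality in time,
\[
\E\int_{T-\delta}^T|\nabla V(t+s,X_t^s)|\,dt\le C\|\nabla V\,1_{t\ge T-\delta}\|_q\le C\delta^{1/q-1/2}\Lambda_q\le C\delta^{1/4}\Lambda_q .
\]
This also holds for $s=0$.

The two steps show that $\|Z_t-\nabla V(t+s,X_t^s)\|_1\le Cr^{1/12}\Lambda_q$. As $B$ is bounded and Lipschitz, passing to $p=B^\top\nabla V$ adds at most
\[
C\big\||Z_t|\,(s+|W_{t+s}-W_t|)\big\|_1\le Cr^{1/2}\Lambda_q .\qedhere
\]
\end{proof}

\section{Neural Network in the Drift}\label{sec:nn}

\subsection{The Functional $\CQ$}

Positive definiteness of the kernel is used qualitatively in~\cite{RSS}. We need a quantitative version.

\begin{lemma}\label{lem:Q}
Let $u\in\CU_S$, $R\ge1$ and $\phi\in C_b^{d+5}(\R^{d+1};\R^m)$. Then
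\[
|\langle\uh,\phi\rangle_u|\le CR^{2d+4}\|\phi\|_{C^{d+5}}\big(\CQ(u)^{1/2}+S^2e^{-cR^2}\big).
\]
\end{lemma}

\begin{proof}
Assume $\|\phi\|_{C^{d+5}}=1$ and write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Cut $\phi$ off smoothly between $|z|=R$ and $|z|=2R$. Fourier inversion gives
\[
\phi(z)=\int h(\omega)e^{i\omega\cdot z}d\omega\quad(|z|\le R),\qquad |h(\omega)|\le CR^{d+1}\langle\omega\rangle^{-d-5}.
\]
The map $w=\omega/(R\langle\omega\rangle)$ is a diffeomorphism onto $\{|w|<1/R\}$, with $d\omega=R^{d+1}\langle\omega\rangle^{d+3}dw$. Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and put $e_\omega(y)=\chi(y)e^{iR\langle\omega\rangle y}$. Then $e^{i\omega\cdot z}=e_\omega(w\cdot z)$ for $|z|\le R$.

The ELU satisfies $\sigma''-\sigma'''=\delta_0$ in the sense of distributions. Therefore
\[
e_\omega(y)=\int_{-2}^2\sigma'(y+\eta)\,(e_\omega'-e_\omega'')(-\eta)\,d\eta,\qquad |e_\omega'-e_\omega''|\le CR^2\langle\omega\rangle^2 .
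\]
Insert this into the Fourier integral, change variables to $w$, and take real parts. The density of $\mu_0$ is bounded below on $\{|w|\le1,|\eta|\le2\}$. We thus obtain $\zeta$ with $|\zeta|\le CR^{2d+4}$ such that
\[
\widetilde\phi(z)=\int\zeta(w,\eta)\,\sigma'(w\cdot z+\eta)\,\mu_0(dw,d\eta)
\]
equals $\phi(z)$ for $|z|\le R$. Cauchy--Schwarz gives $|\langle\uh,\widetilde\phi\rangle_u|\le CR^{2d+4}\CQ(u)^{1/2}$. For the remainder, use $|\phi-\widetilde\phi|\le CR^{2d+4}1_{|z|>R}$, $\rho^u(|z|>R)\le Ce^{-cR^2}$ and $\|\uh\|_2\le CS^2$.
\end{proof}

\subsection{Finite-Width Estimates}

\begin{lemma}\label{lem:nn}
There is an event $\Omega_0$, determined by $\theta_0$ and of probability at least $1-C/N$, on which $|\theta_0|^2\le2(m+d+2)N$ and the following hold for all $\theta,\theta'$ within distance $2\CT$ of $\theta_0$.
\begin{enumerate}[label=(\roman*)]
\item $|\nabla_\theta u_\theta(t,x)|\le C(1+|x|)$. Hence $u_\theta\in\CU_S$ with $S=C_1\CT$, for a constant $C_1\ge1$.
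\item $\|\nabla_\theta u_\theta-\nabla_\theta u_{\theta'}\|_*\le C\CT^{-11}|\theta-\theta'|$.
\item For $u=u_\theta$, we have $\CQ(u)^{1/2}\le\big|\int(\nabla_\theta u_\theta)^\top\uh\,d\rho^u\big|+C/\CT$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $|\theta_0|$ fails with probability at most $C/N$, by Chebyshev's inequality. Since $|\sigma(y)|\le|y|$ and $|\sigma'|\le1$, we have $|\nabla_\theta u_\theta|\le CN^{-1/2}|\theta|(1+|x|)$. With $u_{\theta_0}=0$, this gives (i).

Both $\sigma$ and $\sigma'$ are $1$-Lipschitz, and $\max_i|c^i|\le C\CT$. Comparing neuron by neuron bounds the left-hand side of (ii) by $C\CT N^{-1/2}|\theta-\theta'|$. Now use~\eqref{eq:regime}.

For (iii), let
\[
k^N(z,z')=\frac1N\sum_{i=1}^Nc_0^i(c_0^i)^\top\sigma'(w_0^i\cdot z+\eta_0^i)\,\sigma'(w_0^i\cdot z'+\eta_0^i),\qquad k=\E k^N .
\]
This is an average of $N/2$ independent bounded matrices, so $\E|k^N-k|^4\le CN^{-2}$ pointwise. By Markov's inequality, we may include in $\Omega_0$ the bound $\|k^N-k\|_{L^4(\rho^0\otimes\rho^0)}\le N^{-1/4}$. Lemma~\ref{lem:gir}(iii) then gives $\|k^N-k\|_{L^2(\rho^u\otimes\rho^u)}\le CN^{-1/4}$ for all policies simultaneously. Hence
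\[
\CQ(u)=\iint\uh(z)^\top k(z,z')\,\uh(z')\,d\rho^ud\rho^u\le\Big|\int(\nabla_\eta u_{\theta_0})^\top\uh\,d\rho^u\Big|^2+CN^{-1/4}S^4 .
\]
The last term is at most $C\CT^{-2}$. By (ii), replacing $\theta_0$ by $\theta$ changes the integral on the right by at most $C\CT^{-8}$.
\end{proof}

Write $\vartheta=\theta-\theta_0$. Since $u_\theta=\int_0^1\nabla_\theta u_{\theta_0+s\vartheta}\,\vartheta\,ds$, part (ii) also gives
\begin{equation}\label{eq:lin}
\|u_\theta-\nabla_\theta u_\theta\,\vartheta\|_*+\|u_\theta-\nabla_\theta u_{\theta_0}\,\vartheta\|_*\le C\CT^{-9}.
\end{equation}

\section{Decay of the Cost}\label{sec:decay}

On $\Omega_0$, and within distance $2\CT$ of $\theta_0$, Lemmas~\ref{lem:exp} and~\ref{lem:nn} give
\begin{equation}\label{eq:smooth}
\begin{gathered}
\nabla L(\theta)=\int(\nabla_\theta u_\theta)^\top\uh\,d\rho^u\quad(u=u_\theta),\qquad|\nabla L(\theta)|\le C\CT^2,\\
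|L(\theta')-L(\theta)-\nabla L(\theta)\cdot(\theta'-\theta)|\le C\CT^2|\theta'-\theta|^2 .
\end{gathered}
\end{equation}
We abbreviate $u_k=u_{\theta_k}$, $L_k=L(\theta_k)$, $\nabla L_k=\nabla L(\theta_k)$ and $\vartheta_k=\theta_k-\theta_0$.

\begin{proposition}\label{prop:sgd}
There is an event $\Omega_1\subset\Omega_0$ of probability at least $1-C/\CT$ on which, for all $0\le j\le k\le n$,
\begin{gather}
L_k+\alpha\sum_{j\le i<k}|\nabla L_i|^2\le L_j+C/\CT,\label{eq:desc}\\
\Big|\vartheta_k+\alpha\sum_{i<k}\nabla L_i\Big|\le C/\CT,\qquad|\vartheta_k|\le C\CT^{1/2},\label{eq:move}\\
\alpha\sum_{i<n}\nabla L_i\cdot\vartheta_i\le C/\CT .\label{eq:radial}
\end{gather}
In particular, $L_k\le\CJ_1$ for all $k\le n$.
\end{proposition}

\begin{proof}
Condition on an initialization in $\Omega_0$. Let $\nu$ be the minimum of $n$ and the first index with $|\vartheta_k|>\CT$. Put $\xi_i=G_i-\E_iG_i$. By~\eqref{eq:regime},
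\[
\E\sum_{i<\nu}\alpha^2|G_i|^2\le\alpha\CT\Sigma^2\le\CT^{-7}.
\]
Consider the three martingales, stopped at $\nu$, with increments $\alpha\xi_i$, $\alpha\xi_i\cdot\nabla L_i$ and $\alpha\xi_i\cdot\vartheta_i$. Their second moments are at most $C\CT^4\CT^{-7}$. By the Markov and Doob inequalities, with probability at least $1-C/\CT$ all three remain bounded by $1/\CT$ and $\sum_{i<\nu}\alpha^2|G_i|^2\le\CT^{-6}$. Let $\Omega_1$ be this event. The corresponding three sums with the bias in place of $\xi_i$ are at most $C\CT\cdot\CT^{-4}\cdot\CT^2=C/\CT$.

On $\Omega_1$, every step before $\nu$ has length at most $1$. Thus~\eqref{eq:smooth} applies up to and including $\theta_\nu$. Summing it proves~\eqref{eq:desc} for $k\le\nu$, and summing~\eqref{eq:sgd} proves the first bound in~\eqref{eq:move}. By Cauchy--Schwarz, $|\vartheta_k|\le(\CJ_1\CT)^{1/2}+1<\CT$ for $k\le\nu$. Hence $\nu=n$. Finally, \eqref{eq:radial} follows from
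\[
0\le\tfrac12|\vartheta_n|^2=-\alpha\sum_{i<n}G_i\cdot\vartheta_i+\tfrac12\sum_{i<n}\alpha^2|G_i|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
Parts (i) and (ii) of Lemma~\ref{lem:nn}, and hence~\eqref{eq:smooth}, need only the bounds on $|\theta_0|$ and $|\theta-\theta_0|$. By~\eqref{eq:Y} and the It\^o isometry, the second term of $G$ has mean $\int(\nabla_\theta u_\theta)^\top\operatorname{diag}(\psi'(u_\theta))\,p\,d\rho^{u_\theta}$. Thus $\E G=\nabla L(\theta)$.

The first term has $L^2$ norm at most $C\CT$. In the second, $\|Y\|_{L^4}\le C\CT^2$. The stochastic integral has bounded $L^4$ norm by Lemma~\ref{lem:nn}(i) and the BDG inequality, whose constant does not depend on the dimension.
\end{proof}

\section{The Greedy Policy}\label{sec:greedy}

In this section and the next, $\lambda>0$.

\subsection{Properties of the Hamiltonian}

For large $|p|$ the function $H(\cdot,p)$ is not convex. Its gradient nevertheless points away from its minimizer.

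\begin{lemma}\label{lem:H}
The function $H(\cdot,p)$ has a unique minimizer $\Gamma(p)$, and $\Gamma(0)=0$. For all $a,p,p'\in\R^m$,
\begin{gather}
|\Gamma(p)|\le C\log(2+|p|),\qquad|\Gamma(p)-\Gamma(p')|^2\le C|p-p'|,\label{eq:Gamma}\\
\nabla_aH(a,p)\cdot(a-\Gamma(p'))\ge c\,\frac{|a-\Gamma(p')|^2}{1+|\Gamma(p')|}-C\big(1+|\Gamma(p')|\big)|p-p'| .\label{eq:star}
\end{gather}
\end{lemma}

\begin{proof}
Since $H$ is a sum over coordinates, we may take $m=1$. As $H(-a,-p)=H(a,p)$, we first consider $p\le0$. Then
\[
\partial_aH(a,p)=\lambda a-j(a),\qquad j(a)=\psi'(a)\big(|p|-\kappa\psi(a)\big).
\]
This function has a zero $\Gamma\ge0$. From $j(\Gamma)=\lambda\Gamma$ we get $|p|\ge\kappa\psi(\Gamma)$ and $\lambda\Gamma\le|p|\psi'(\Gamma)$. The latter gives $\lambda\Gamma\le|p|$ and, by A4, the logarithmic bound.

On $[0,\infty)$ both factors of $j$ are non-increasing. The first is non-negative everywhere and the second is non-negative at $\Gamma$. Hence $j\ge j(\Gamma)$ on $[0,\Gamma]$ and $j\le j(\Gamma)$ on $[\Gamma,\infty)$. It follows that
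\begin{equation}\label{eq:pos}
\partial_aH(a,p)(a-\Gamma)\ge\lambda(a-\Gamma)^2,\qquad a\ge0 .
\end{equation}
For $a<0$, distinguishing the cases $|a|\le a_0$ and $|a|>a_0$ gives
\[
-\partial_aH(a,p)\ge\lambda\big(|a|+\Gamma\psi'(a)\big)\ge\frac{\lambda a_0}2\,\frac{|a|+\Gamma}{1+\Gamma}.
\]
This proves~\eqref{eq:star} for $p'=p$ and shows that $\Gamma$ is the unique minimizer. The general case follows from
\[
\partial_aH(a,p)-\partial_aH(a,p')=\psi'(a)(p-p'),\qquad |a|\psi'(a)\le\|\psi\|_\infty .
\]

Finally, let $p,p'\le0$, labeled so that $\Gamma'=\Gamma(p')\ge\Gamma=\Gamma(p)$. By~\eqref{eq:pos} at $a=\Gamma'$,
\[
\lambda(\Gamma'-\Gamma)^2\le\psi'(\Gamma')(p-p')(\Gamma'-\Gamma)\le\|\psi\|_\infty|p-p'| .
\]
For $p$ and $p'$ of opposite signs, compare both with $0$.
\end{proof}

\subsection{Nearly Greedy Policies Are Nearly Optimal}

The constant in the next result does not depend on the size of $u$.

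\begin{proposition}\label{prop:greedy}
Every policy with $\CJ(u)\le\CJ_1$ satisfies $\CJ(u)-\CJ^*\le C\|u-\Gamma(p)\|_2^{1/8}$.
\end{proposition}

\begin{proof}
Let $v=\Gamma(p)$ and $\epsilon=\|u-v\|_2$. Since $\CJ^*\ge0$, we may assume $\epsilon\le1$. Fix a control $a$ of finite cost. We work under the measure $\bQ$ of Lemma~\ref{lem:gir}, under which its state process is that of $u$.

\emph{Step 1: A cost with bounded moments.} By~\eqref{eq:Gamma} and the last bound of Lemma~\ref{lem:bounds}, $\|v\|_k\le C_k$ for every $k$. Thus
\[
\overline Y=\int_0^T\big(f+\ell(v)\big)dt+g(X_T)
\]
has bounded moments of all orders. From $|\ell(u)-\ell(v)|\le C(1+|v|+|u-v|)|u-v|$ we obtain $\E_\bQ|Y-\overline Y|\le C\epsilon$.

The closed-loop equation has a unique strong solution, so $\overline Y$ is a function of $(X_0,W^\bQ)$. Martingale representation gives
\[
\overline Y=\E_\bQ[\overline Y|X_0]+\int_0^T\overline Z_t\cdot dW_t^\bQ,\qquad \E_\bQ\Big(\int_0^T|\overline Z_t|^2dt\Big)^2\le C .
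\]
Put $\bar p=B^\top\overline Z$. Subtracting this representation from~\eqref{eq:Y} and applying~\eqref{eq:weak} yields
\begin{equation}\label{eq:pbar}
\E_\bQ\int_0^T|p-\bar p|^{1/2}dt\le C\epsilon^{1/2}.
\end{equation}

\emph{Step 2: Comparison with $a$.} The moment bounds on $\overline Z$ and $\CE$ make $\int\overline Z\cdot dW$ a $\bP$-martingale. Taking the $\bP$-expectation of $\overline Y$ therefore gives
\[
\CJ(a)=\E_\bQ\overline Y+\E_\bP\int_0^T\Big(H(a,\bar p)-H(v,\bar p)+\bar p\cdot\big(\psi(v)-\psi(u)\big)\Big)dt .
\]
Let $\Xi=1+|v|^2+|\bar p|$, so that $\|\Xi\|_2\le C$. Since $v$ minimizes $H(\cdot,p)$, $\psi$ is bounded, and $\ell\ge0$,
\[
H(v,\bar p)-H(a,\bar p)\le C\min\{|p-\bar p|,\Xi\}\le C\,\Xi\,|p-\bar p|^{1/8}.
\]
Also $|\psi(v)-\psi(u)|\le C|u-v|^{1/2}$. Hence
\[
\CJ(u)-\CJ(a)\le C\epsilon+C\,\E_\bQ\int_0^T\CE\,\Xi\,\big(|p-\bar p|^{1/8}+|u-v|^{1/2}\big)dt .
\]
H\"older's inequality with exponents $(4,2,4)$ and~\eqref{eq:pbar} bound the right-hand side by $C\epsilon^{1/8}$. Take the supremum over $a$.
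\end{proof}

\section{Convergence to the Optimal Cost}\label{sec:conv}

We now bound the excess cost by the two quantities that SGD controls. Let $\varrho=1/(96(3d+10))$.

\begin{proposition}\label{prop:key}
If $S\ge C$, $u\in\CU_S$ and $\CJ(u)\le\CJ_1$, then
\[
\frac c{\log S}\big(\CJ(u)-\CJ^*\big)^{16}\le\langle\uh,u\rangle_u+CS^{1/4}\CQ(u)^{1/2}+CS^{-\varrho}\log S .
\]
\end{proposition}

\begin{proof}
Put $r=S^{-24\varrho}$ and $q=1+\varrho/4$. Then $r^{-(3d+10)}=S^{1/4}$, and Lemma~\ref{lem:bounds} gives $r^{1/12}\Lambda_q\le CS^{-\varrho}$.

\emph{Step 1: Truncation and shift.} Let $\widetilde p=p\,1_{|p|\le S^9}$ and $p_t^s=\widetilde p(t+s,X_t^s)$. We have
\[
\|p-\widetilde p\|_{4/3}^{4/3}\le S^{-6}\|p\|_2^2\le CS^{-2}.
\]
Lemmas~\ref{lem:free} and~\ref{lem:reg}, together with~\eqref{eq:Gamma}, give
\begin{equation}\label{eq:shift}
\|p-p^s\|_1\le CS^{-\varrho}\quad(0\le s\le2r),\qquad \sup|\Gamma(\widetilde p)|\le C\log S .
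\end{equation}

\emph{Step 2: A smooth test function.} Let $\chi$ be a smooth probability density supported in $[1,2]$, and let $\chi_r(s)=r^{-1}\chi(s/r)$. Define
\[
\phi(t,x)=\int\chi_r(s)\,P_s\big[\Gamma(\widetilde p(t+s,\cdot))\big](x)\,ds .
\]
This is a space-time convolution of $\Gamma(\widetilde p)$ with a smooth kernel of scale $r$ in time and $r^{1/2}$ in space. Hence
\[
\|\phi\|_{C^{d+5}}\le Cr^{-d-5}\log S\le Cr^{-d-6}.
\]
Lemma~\ref{lem:Q} with $R=1/r$ yields
\begin{equation}\label{eq:test}
|\langle\uh,\phi\rangle_u|\le CS^{1/4}\CQ(u)^{1/2}+C/S .
\end{equation}

\emph{Step 3: Pairing with $u-\phi$.} The increment $W_{t+s}-W_t$ is independent of $X_t$, so $\phi(t,X_t)=\int\chi_r(s)\,\E[\Gamma(p_t^s)|X_t]\,ds$. By~\eqref{eq:star} and~\eqref{eq:shift},
\begin{align*}
\langle\uh,u-\phi\rangle_u&=\int\chi_r(s)\,\E\int_0^T\nabla_aH(u,p)\cdot\big(u-\Gamma(p_t^s)\big)\,dt\,ds\\
&\ge\frac c{\log S}\int\chi_r(s)\,\|u-\Gamma(p^s)\|_2^2\,ds-CS^{-\varrho}\log S .
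\end{align*}
By~\eqref{eq:Gamma}, \eqref{eq:shift} and Proposition~\ref{prop:greedy},
\[
\|u-\Gamma(p^s)\|_2^2\ge\tfrac12\|u-\Gamma(p)\|_2^2-CS^{-\varrho}\ge c\,(\CJ(u)-\CJ^*)^{16}-CS^{-\varrho}.
\]
Combining these bounds with~\eqref{eq:test} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\Omega_1$. There $u_k\in\CU_S$ with $S=C_1\CT$, and $L_k\le\CJ_1$, for all $k\le n$. Lemma~\ref{lem:nn}(iii), \eqref{eq:desc} and Cauchy--Schwarz give
\[
\frac1n\sum_{k<n}\CQ(u_k)^{1/2}\le\Big(\frac\alpha\CT\sum_{k<n}|\nabla L_k|^2\Big)^{1/2}+\frac C\CT\le C\CT^{-1/2}.
\]
By~\eqref{eq:lin} and~\eqref{eq:smooth}, we have $|\langle\uh_k,u_k\rangle_{u_k}-\nabla L_k\cdot\vartheta_k|\le C\CT^{-7}$. Thus~\eqref{eq:radial} gives
\[
\frac1n\sum_{k<n}\langle\uh_k,u_k\rangle_{u_k}\le C\CT^{-2}.
\]
Averaging Proposition~\ref{prop:key} over $k<n$, we obtain
\[
\min_{k<n}(L_k-\CJ^*)^{16}\le C\log\CT\,\big(\CT^{-2}+\CT^{-1/4}+\CT^{-\varrho}\log\CT\big)\le C\CT^{-16\gamma},
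\]
because $16\gamma<\varrho$. Finally, \eqref{eq:desc} shows that $L_n\le\min_{k<n}L_k+C/\CT$.
\end{proof}

\section{Sharpness of the Convergence Result}\label{sec:sharp}

\subsection{Dependence on the Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: A family of problems.} For $\omega\in\R^d$ with $|\omega|$ large, let
\[
V_\omega(t,x)=2-t+\frac{\cos(\omega\cdot x)}{|\omega|^3},\qquad
f=1+\frac{\cos(\omega\cdot x)}{2|\omega|}+\frac{\sin^2(\omega\cdot x)}{2|\omega|^4},\qquad g=V_\omega(1,\cdot).
\]
These costs obey the stated bounds, so the constants in Proposition~\ref{prop:sgd} do not depend on $\omega$. For large $|\omega|$, the function $H(\cdot,\nabla V_\omega)$ is $\frac12$-strongly convex, with minimizer
\[
v_\omega=-\nabla V_\omega=|\omega|^{-3}\omega\sin(\omega\cdot x).
\]
Direct computation gives $\partial_tV_\omega+\frac12\Delta V_\omega+f+H(v_\omega,\nabla V_\omega)=0$. By It\^o's formula, $v_\omega$ is optimal and every policy satisfies
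\begin{equation}\label{eq:gap}
\CJ(u)-\CJ^*\ge\tfrac14\|u-v_\omega\|_{L^2(\rho^u)}^2\ge c\,\|u-v_\omega\|_{L^1(\rho^0)}^2 .
\end{equation}
The second inequality uses Lemma~\ref{lem:gir}(iii). Since $\rho^0(t,\cdot)=\mathcal N(0,(1+t)I)$, we also have
\begin{equation}\label{eq:corr}
\Big|\int v_\omega\sin(\omega\cdot x)\,d\rho^0\Big|\ge\frac1{4|\omega|^2}.
\end{equation}

\emph{Step 2: Choice of the frequency.} Let $\Psi(\omega)=\int\nabla_\theta u_{\theta_0}\,e^{i\omega\cdot x}d\rho^0$. We have $\E|\nabla_\theta u_{\theta_0}|^2\le C(1+|x|)^2$, so Plancherel's theorem gives $\int\E|\Psi(\omega)|^2d\omega\le C$. For every $R$ there is thus a deterministic $\omega$ with $R\le|\omega|\le2R$ and $\E|\Psi(\omega)|^2\le CR^{-d}$. By Markov's inequality, $|\Psi(\omega)|\le CR^{-d/2}$ with probability at least $3/4$.

Train on the problem with this $\omega$. On the intersection of that event with $\Omega_1$, the bounds~\eqref{eq:lin} and~\eqref{eq:move} give
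\[
\Big|\int u_n\sin(\omega\cdot x)\,d\rho^0\Big|\le CR^{-d/2}\CT^{1/2}+C\CT^{-9}.
\]
Take $R=A\CT^{1/(d-4)}$ with a large constant $A$. For large $\CT$ the right-hand side is at most $R^{-2}/32$. By~\eqref{eq:corr}, $\|u_n-v_\omega\|_{L^1(\rho^0)}\ge R^{-2}/32$, and~\eqref{eq:gap} completes the proof.
\end{proof}

\subsection{Failure without a Cost on the Output}

In the following example, the gradient from one region drives the policy into the wrong saturation in another region.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $T=1$, $b=f=0$ and $X_0\sim\mathcal N(0,1)$. Let $g$ be the standard normal distribution function.

\emph{Step 1: Two regions.} The kernel $K^N(z,z')=\nabla_\theta u_{\theta_0}(z)\cdot\nabla_\theta u_{\theta_0}(z')$ has mean
\[
K(z,z')=\E[\sigma(U)\sigma(U')]+(1+z\cdot z')\,\E[\sigma'(U)\sigma'(U')],
\]
where $U=w\cdot z+\eta$, $U'=w\cdot z'+\eta$ and $(w,\eta)\sim\mu_0$. If $z\cdot z'\ge0$, these Gaussians are positively correlated. The first term is then non-negative, because $\sigma$ is increasing and $\sigma(y)\ge y$. Also $\bP(U>0,U'>0)\ge1/4$. Hence $K(z,z')\ge(1+z\cdot z')/4$.

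Let $z_1=(\frac12,1)$ and $K_0=K(z_1,z_1)$. Choose $z_2=(\frac12,x_2)$ with $x_2$ so large that $K(z_2,z_1)\ge11K_0$. On $\Omega_0$, the kernel $K^N$ is locally bounded and locally Lipschitz, uniformly in $N$. Apply Chebyshev's inequality at $(z_1,z_1)$ and $(z_2,z_1)$. We find fixed disjoint closed discs $A_1,A_2\subset(0,1)\times\R$ around $z_1,z_2$ such that, with probability at least $1-C/N$,
\begin{equation}\label{eq:K}
|K^N|\le2K_0\ \text{ on }A_1\times A_1,\qquad K^N\ge10K_0\ \text{ on }A_2\times A_1 .
\end{equation}
Let $\chi_j$ be non-zero Lipschitz functions with values in $[0,1]$ and support in $A_j$. Set $B=-\chi_1+\epsilon\chi_2$, where $\epsilon\in(0,1)$ will be chosen below.

\emph{Step 2: The adjoint.} We use Aronson's theorem~\cite{Ar} in the following form. For a bounded measurable drift $\beta$, bounded weak solutions of $\partial_th=\frac12\partial_x^2h-\partial_x(\beta h)$ are represented by a fundamental solution. This solution lies between two Gaussian kernels whose constants depend only on $\|\beta\|_\infty$ and the horizon.

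Both the density of $\rho^u$ and, by differentiating~\eqref{eq:V}, the function $\partial_xV(1-t,x)$ solve such an equation. In both cases the drift is bounded by $\|\psi\|_\infty$ and the initial value is the standard normal density. Hence $\rho^u$ and $\partial_xV$ lie between two positive constants on $A_1\cup A_2$, uniformly in $u$ and $\epsilon$.

The adjoint $\uh=\psi'(u)B\,\partial_xV$ is therefore non-positive on $A_1$ and vanishes outside $A_1\cup A_2$. Put $m_{j,k}=\int_{A_j}|\uh_k|\,d\rho^{u_k}$. Then $m_{2,k}\le C\epsilon\,m_{1,k}$ whenever
\begin{equation}\label{eq:inv}
\sup_{A_2}\psi'(u_k)\le2\inf_{A_1}\psi'(u_k).
\end{equation}

\emph{Step 3: Induction.} We work on the intersection of $\Omega_1$ with the event~\eqref{eq:K}. By~\eqref{eq:lin}, \eqref{eq:move} and Lemma~\ref{lem:nn}(ii),
\[
u_k(z)=-\alpha\sum_{i<k}\int K^N(z,z')\,\uh_i(z')\,\rho^{u_i}(dz')+O(1/\CT)
\]
uniformly in $k\le n$ and $z\in A_1\cup A_2$. Suppose that~\eqref{eq:inv} holds for all indices below $k$, and let $\mu=K_0\alpha\sum_{i<k}m_{1,i}$. For a sufficiently small fixed $\epsilon$, the bounds~\eqref{eq:K} give
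\begin{equation}\label{eq:trap}
|u_k|\le3\mu+C/\CT\ \text{ on }A_1,\qquad u_k\ge9\mu-C/\CT\ \text{ on }A_2 .
\end{equation}
If $\mu\le a_0/4$, then $\psi'(u_k)\ge1/2$ on $A_1$, and~\eqref{eq:inv} holds. Otherwise $\min_{A_2}u_k\ge\max_{A_1}|u_k|$, and~\eqref{eq:inv} holds because $\psi'$ is even and non-increasing on $[0,\infty)$. By induction, \eqref{eq:trap} is valid for all $k\le n$.

\emph{Step 4: The gap.} Let $u'$ be a policy equal to $u_k$ on $A_1$ and to $-1$ on $A_2$. Let $V$ be the value function of $u_k$. By~\eqref{eq:pdl}, Step~2 and~\eqref{eq:trap},
\[
\CJ(u_k)-\CJ(u')=\epsilon\int_{A_2}\chi_2\,\partial_xV\,\big(\psi(u_k)+\psi(1)\big)\,d\rho^{u'}\ge c\,\epsilon .
\]
Since $\CJ^*\le\CJ(u')$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ar} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

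\bibitem{Ba} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{BR} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Oper. Res.}, 72, 2024.

\bibitem{BCSW} O.~Bokanowski, J.-F. Chassagneux, M.~Scaratti, and X.~Warin. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254, 2026.

\bibitem{CL} R.~Carmona and M.~Lauri\`ere. Convergence analysis of machine learning algorithms for the numerical solution of mean field control and games: II. The finite horizon case. \emph{Ann. Appl. Probab.}, 32:4065--4105, 2022.

\bibitem{Ce} G.~Cerami. Un criterio di esistenza per i punti critici su variet\`a illimitate. \emph{Istit. Lombardo Accad. Sci. Lett. Rend. A}, 112:332--336, 1978.

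\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem{CHJS} S.~N. Cohen, J.~Hebner, D.~Jiang, and J.~Sirignano. Neural actor-critic methods for Hamilton--Jacobi--Bellman PDEs: asymptotic analysis and numerical studies. arXiv:2507.06428, 2025.

\bibitem{DDKC} C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer, and R.~T.~Q. Chen. Adjoint matching: fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. In \emph{ICLR}, 2025.

\bibitem{FGKM} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.

\bibitem{GVYOW} E.~Gelphman, D.~Verma, N.~T. Yang, S.~Osher, and S.~Wu Fung. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921, 2026.

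\bibitem{GM} E.~Gobet and R.~Munos. Sensitivity analysis using It\^o--Malliavin calculus and martingales, and application to stochastic optimal control. \emph{SIAM J. Control Optim.}, 43:1676--1713, 2005.

\bibitem{HE} J.~Han and W.~E. Deep learning approximation for stochastic control problems. arXiv:1611.07422, 2016.

\bibitem{HJE} J.~Han, A.~Jentzen, and W.~E. A brief review of the Deep BSDE method for solving high-dimensional partial differential equations. arXiv:2505.17032, 2025.

\bibitem{HMR} M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{HS} D.~Heath and M.~Schweizer. Martingales versus PDEs in finance: an equivalence result with examples. \emph{J. Appl. Probab.}, 37:947--957, 2000.

\bibitem{HPBL} C.~Hur\'e, H.~Pham, A.~Bachouch, and N.~Langren\'e. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. \emph{SIAM J. Numer. Anal.}, 59:525--557, 2021.

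\bibitem{JGH} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem{RSZ} C.~Reisinger, W.~Stockinger, and Y.~Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. \emph{SIAM J. Control Optim.}, 61, 2023.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{RSS} K.~Riedl, J.~Sirignano, and K.~Spiliopoulos. Global convergence of adjoint-optimized neural PDEs. arXiv:2506.13633, 2025.

\bibitem{SSC} J.~Sirignano, K.~Spiliopoulos, and S.~Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

\bibitem{WCYW} L.~Wang, Q.~Cai, Z.~Yang, and Z.~Wang. Neural policy gradient methods: global optimality and rates of convergence. In \emph{ICLR}, 2020.

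\bibitem{WE} S.~Wojtowytsch and W.~E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. \emph{IEEE Trans. Artif. Intell.}, 1:121--129, 2020.

\bibitem{ZC} Q.~Zhang and Y.~Chen. Path integral sampler: a stochastic control approach for sampling. In \emph{ICLR}, 2022.

\bibitem{ZL} M.~Zhou and J.~Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816, 2023.

\end{thebibliography}
\end{document}
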